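# SYMMETRY SHEARS YOUR SHEAVES: A LINEAR STALK BOUND FOR NATURAL ORTHOGONAL CONNECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Persistent sheaf descriptors such as ShePHerD gain expressivity by equipping a graph with an orthogonal connection. We ask how much more a better connection could give. We allow any rule, of unlimited computational power, that is *natural*: it commutes with every graph isomorphism up to a change of stalk coordinates. Both connections used by ShePHerD are natural. For all $k\ge2$ and $n\ge Ck$, with $C$ an absolute constant, we construct sparse non-isomorphic $n$-vertex graphs that the folklore $k$-WL test cannot distinguish and on which every natural connection of stalk dimension at most a constant times $n/k^{2/3}$ is trivial. It follows that, for fixed $k$ and filtrations determined by $k$-WL, the least stalk dimension at which a natural rule separates all connected $n$-vertex graphs with a cycle is $\Theta(n)$. A rule that may break symmetry needs only dimension two. For $k=2$, the linear lower bound also holds on arc-transitive graphs. Finally, we show that 4-WL determines the sheaf Laplacian spectrum of ShePHerD's spectral connection, so its success on the Paulus graphs does not extend to all strongly regular graphs.

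## 1 INTRODUCTION

Descriptors based on *persistent homology* supply graph neural networks with information that message passing misses. RePHINE (Immonen et al., 2023) decorates persistence pairs with filtration values, and SpectRe (Ji et al., 2025) adds Laplacian spectra. ShePHerD (Anonymous, 2027) also varies the *coefficient system*, placing an orthogonal $d\times d$ transport on every edge. Its learned connection has $d=3$. Its spectral connection, with $d=12$, separates the fifteen Paulus graphs, which folklore 2-WL cannot distinguish.

This suggests a route to further progress: keep the stalks small and compute the transports with a stronger model. Weisfeiler–Leman (WL) lower bounds do not block this route, because they apply only when the model computing the transports is itself bounded by a WL test. A stronger model might recognize the graph and write its identity into a single rotation angle.

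We show that *symmetry blocks this route, however strong the model is*. If the transports commute with relabeling, then the automorphisms fixing a vertex act on the holonomy at that vertex. On suitable graphs, small stalks leave no room for this action, and the holonomy is forced to be trivial. ShePHerD then consists of $d$ copies of SpectRe. For filtrations of fixed WL order, this determines the worst-case stalk dimension up to a constant factor. Table 1 lists our results.

**Table 1: Summary of results.**

| Result | Reference |
|---|---|
| For $n\ge Ck$, natural connections are trivial up to dimension $cn/k^{2/3}$ on a sparse $k$-WL-equivalent pair | Theorem 3.4 |
| They are trivial up to dimension $n/3000$ on arc-transitive 2-WL-equivalent pairs | Theorem 3.5 |
| With $k$-WL filtrations and fixed $k\geq 2$, separating connected graphs with a cycle takes dimension $\Theta(n)$ with naturality and at most $2$ without it | Theorem 3.6 |
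| 4-WL determines the spectrum of the spectral connection | Proposition 3.7 |

**Related work.** Naturality was proposed for graph networks by de Haan et al. (2020). Maruyama (2026) proves universality results for networks on equivariant bundles. We do not require the changes of coordinates to compose, so our condition is weaker than theirs. Cen et al. (2024) show that equivariant outputs of certain degrees vanish on symmetric geometric graphs. In our setting no action on the stalks is prescribed, and we must exclude all of them. The closest mathematical analogue we know is due to Landesman and Litt (2024): a low-rank representation of a surface group with finite mapping class group orbit has finite image.

Our first construction adapts that of Cai et al. (1992), and it uses the absence of small representations that Gowers (2008) calls quasirandomness. The second uses the orthogonal association schemes studied by Bannai et al. (1990). Ordinary spectral invariants are known to be bounded by 2-WL (Rattan and Seppelt, 2023), whereas the Paulus experiment shows that the spectral connection is not. We know of no earlier stalk lower bound for graph separation that leaves the power of the connection learner unrestricted.

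## 2 BACKGROUND

We recall connections, the ShePHerD descriptor and the WL hierarchy.

**Notation.** Graphs are finite and simple, and carry no attributes. We write $L_G$ for the graph Laplacian and $\mathrm{Aut}(G)_o$ for the group of automorphisms fixing a vertex $o$.

### 2.1 Orthogonal connections

A *connection* of dimension $d$ assigns $R_{u\to v}\in O(d)$ to every oriented edge, with $R_{v\to u}=R_{u\to v}^\top$. Its coboundary is $(\delta x)_{uv}=x_v-R_{u\to v}x_u$, and its sheaf Laplacian is $L_R=\delta^\top\delta$. The *holonomy* $\mathrm{Hol}(\omega)$ of a closed walk $\omega$ is the composition of the transports along it.

A *gauge transformation* replaces $R_{u\to v}$ by $Q_vR_{u\to v}Q_u^\top$, where $Q_v\in O(d)$. A connection is *trivial* if it is gauge equivalent to $R\equiv I$. On a connected graph, this holds exactly when every holonomy is $I$.

### 2.2 The ShePHerD descriptor

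A filtration $f=(f_V,f_E)$ gives subgraphs $(V,\emptyset)=G^0\subseteq G^1\subseteq\dots\subseteq G$, with one level for each value of $f_E$. An entering edge that raises $\operatorname{rank}\delta$ by $r$ kills $r$ classes in degree 0 and creates $d-r$ classes in degree 1. Each event gives a tuple recording the filtration value and the nonzero spectrum of the sheaf Laplacian on the component of $G^s$ where it occurs. Degree-0 classes that never die are recorded with their component in $G$.

Degree-0 tuples also carry the values $\alpha(v)=f_V(v)$ and $\gamma(v)=\min_{e\ni v}f_E(e)$ of a component representative $v$. When components merge, a fixed order on the pairs $(\alpha,\gamma)$ selects the surviving representative, and the dying classes take the values of the other.

The multiset of all tuples is $\mathrm{ShePHerD}(G,R)$. It is gauge invariant, and it equals SpectRe when $d=1$ and $R\equiv1$ (Anonymous, 2027, Proposition 3.5 and Theorem 3.6).

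### 2.3 Weisfeiler–Leman tests

Throughout, $k$-WL is the folklore test and $k\ge2$. Two graphs are $k$-WL-equivalent exactly when Duplicator wins the bijective game with $k+1$ pebble pairs (Cai et al., 1992; Hella, 1996). In each round, Spoiler lifts a pair, Duplicator chooses a bijection between the vertex sets, and Spoiler places the pair on a vertex and its image. Duplicator must keep the pebbled correspondence a partial isomorphism.

A *$k$-WL filtration* computes $f_V(v)$ and $f_E(uv)$ from the stable $k$-WL colors of $v$ and $(u,v)$, using the same function for every graph. This includes filtrations learned by message passing, as well as degrees and Forman–Ricci curvature.

## 3 THE STALK DIMENSION OF NATURAL CONNECTIONS

We first define the class of connection rules, then give the two constructions and the matching upper bound. Appendix A collects the results we quote, and Appendix B contains the proofs.

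### 3.1 Natural connection assignments

**Definition 3.1.** An assignment $G\mapsto R^G$ is *natural* if, for every isomorphism $\pi:G\to H$, the two connections have the same dimension and there are orthogonal matrices $Q_v$ such that
$$R^H_{\pi(u)\to\pi(v)}=Q_vR^G_{u\to v}Q_u^\top\qquad\text{on every oriented edge.}\tag{1}$$
A single connection on $G$ is *natural* if such matrices exist for every $\pi\in\mathrm{Aut}(G)$.

We impose no continuity, locality or computability, and non-isomorphic graphs may be treated in unrelated ways. Any permutation-equivariant network that outputs transports gives a natural assignment. The feature-conditioned and spectral connections are both natural, since the proofs of Propositions 3.2 and 3.3 of Anonymous (2027) establish (1) for every $\pi$.

That paper's notion of *compatibility with isomorphisms* is weaker. It allows $G$ to be replaced by an isomorphic copy and asks for (1) for only one isomorphism between the copies. It therefore admits canonical labeling, which breaks symmetry.

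### 3.2 Holonomy under symmetry

Let $R$ be natural, fix a vertex $o$, and let $\mathcal A_o\subseteq M_d(\mathbb C)$ be the complex span of the holonomies at $o$. For $g\in\mathrm{Aut}(G)_o$, equation (1) gives $\mathrm{Hol}(g\omega)=Q_o\mathrm{Hol}(\omega)Q_o^\top$. Hence $\mathrm{Hol}(\omega)\mapsto\mathrm{Hol}(g\omega)$ extends uniquely to an automorphism of the algebra $\mathcal A_o$. This defines an action of $\mathrm{Aut}(G)_o$, even if the matrices $Q_o$ do not compose.

**Lemma 3.2.** *Let $R$ be a natural connection of dimension $d$, and let $K_1\times\dots\times K_m\le\mathrm{Aut}(G)_o$. Suppose that each $K_i$ is nonabelian simple and that its nontrivial complex projective representations have degree at least $D\ge2$. If every $K_i$ acts nontrivially on $\mathcal A_o$, then $d\ge mD$.*

We will use this lemma to force connections to be trivial. The next one gives the consequence for the descriptor.

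**Lemma 3.3.** *If two $k$-WL-equivalent graphs carry trivial connections of the same dimension, their ShePHerD descriptors agree under every $k$-WL filtration.*

### 3.3 Limits on expressive power

**Theorem 3.4.** *There are absolute constants $c,C>0$ such that, for all $k\ge2$ and $n\ge Ck$, there are connected $n$-vertex graphs $G_0,G_1$ with the following properties.*

1. *Each contains a cycle, has at most $3n$ edges, and has maximum degree at most $Ck$.*
2. *They are $k$-WL-equivalent and non-isomorphic.*
3. *Every natural connection of dimension $d\le cn/k^{2/3}$ on either graph is trivial.*

*Thus, for every such $d$, no natural assignment of dimension $d$ and no $k$-WL filtration make ShePHerD separate them.*

The graphs consist of $\Theta(n/k)$ Cai–Fürer–Immerman gadgets attached to the leaves of a binary tree. Each gadget admits a simple group of symmetries whose nontrivial projective representations have degree $\Omega(k^{1/3})$. The tree makes the gadgets interchangeable, so a symmetry group that changes the holonomy in one gadget has a counterpart doing so in every gadget. Lemma 3.2 then adds the costs. Below that total, the symmetries preserve all holonomies, and this forces transport to be independent of the path.

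For fixed $k$, the bound is linear and the graphs have bounded degree. Even for $k=\lfloor n/C\rfloor$, the bound is $\Omega(n^{1/3})$.

Anonymous (2027) observes the largest gains on regular families, where the filtration is constant. The obstruction occurs in that regime too.

**Theorem 3.5.** *Let $m\ge6$ and $S=\{x\in\mathbb F_{11}^{2m}:\langle x,x\rangle=1\}$, with the standard dot product. Let $S_b$ be the bipartite graph on two copies of $S$ in which $x\sim y$ when $\langle x,y\rangle=b$, and put $n=2|S|$. Then $S_2$ and $S_4$ are connected, arc-transitive, 2-WL-equivalent and non-isomorphic. Every natural connection of dimension at most $n/3000$ on either graph is trivial.*

**Tightness.** Let $\mathcal G_n$ be the class of connected $n$-vertex graphs containing a cycle. We omit trees because every connection on a tree is trivial. Let $D_k(n)$ be the least $d$ for which some natural assignment of dimension $d$ and some $k$-WL filtration make ShePHerD separate all isomorphism classes in $\mathcal G_n$.

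**Theorem 3.6.** *For $k\ge2$ and $n\ge Ck$,*
$$cn/k^{2/3}<D_k(n)\le n.$$
*In particular, $D_k(n)=\Theta(n)$ for every fixed $k$. In contrast, there is an assignment of dimension $2$, compatible with isomorphisms, that separates all classes in $\mathcal G_n$ under a constant filtration.*

Both upper bounds encode the isomorphism class in an angle, and we do not claim that they are efficient. They show that the linear bound is optimal and that naturality is what causes it.

### 3.4 The spectral connection

The spectral connection chooses its own dimension, which may exceed our thresholds, so we treat it separately. It orders the nonzero eigenspaces of $L_G$ by multiplicity and then by eigenvalue. It adds them until their sum has dimension at least three and the vectors $p_u,p_v$ pass a fixed angular non-collinearity test on every edge. Here $p_v=U^\top e_v$, where the columns of $U$ are an orthonormal basis of the sum. The transports are
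$$R_{u\to v}=\exp\big(\tfrac\pi2B_{u\to v}\big),\qquad B_{u\to v}=\frac{p_vp_u^\top-p_up_v^\top}{\|p_u\wedge p_v\|}.$$

**Proposition 3.7.** *On 4-WL-equivalent graphs for which they are defined, the spectral connections have the same dimension and the same sheaf Laplacian spectrum. If the graphs are connected, their ShePHerD descriptors agree under any constant filtration.*

Combining this with a recent construction of Dbouk et al. (2026) gives a limit to the Paulus experiment.

**Corollary 3.8.** *For all sufficiently large $m$, there are $2^{\Omega(m^2)}$ pairwise non-isomorphic strongly regular graphs on $4^m$ vertices that have the same ShePHerD descriptor under the spectral connection and any 2-WL filtration.*

## 4 CONCLUSION

With filtrations of fixed WL order, no natural learner of orthogonal connections makes ShePHerD complete at sublinear stalk dimension, even on sparse graphs. On our examples, the learner has only the trivial connection to choose from. Dimension $n$ removes the obstruction, and so does breaking symmetry in dimension two.

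**Limitations and future work.** These are worst-case results for exactly natural orthogonal connections, and they do not address predictive accuracy. The indistinguishability statements assume a $k$-WL filtration and a common stalk dimension. Some such assumptions are needed, since otherwise a filtration value, or the dimension itself, could name the graph. We leave open whether the factor $k^{2/3}$ is optimal when $k$ grows with $n$.

## A QUOTED RESULTS

Besides textbook algebra and the prime number theorem in arithmetic progressions, we use four results.

**Fact A.1** (Landazuri and Seitz, 1974). A nontrivial homomorphism $K\to PGL_e(\mathbb C)$ has $e\ge(p-1)/2$ when $K=PSL_2(p)$ with $p\ge5$ prime. It has $e\ge q^{2r-2}-1$ when $K=\Omega_{2r+1}(q)$ with $r\ge3$ and $q>5$ odd. These groups are nonabelian simple. Here $\Omega$ is the common kernel of the determinant and the spinor norm in the orthogonal group.

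**Fact A.2** (Selberg; see Lubotzky, 1994, Section 4.4). There is $h_0>0$ such that the following holds for every prime $p$. In the Cayley graph of $SL_2(p)$ generated by $\left(\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\\pm1&1\end{smallmatrix}\right)$, at least $h_0|Y|$ edges leave each set $Y$ containing at most half the vertices.

**Fact A.3** (Lidl and Niederreiter, 1997, Theorems 6.26 and 6.27). Let $p$ be an odd prime and $\chi$ the quadratic character, with $\chi(0)=0$. In a nondegenerate quadratic space of dimension $r$ over $\mathbb F_p$, the number of vectors of norm $\langle z,z\rangle=t$ is
$$p^{r-1}+\sigma\,(p\,\mathbf 1[t=0]-1)\,p^{r/2-1}\quad(r\text{ even}),\qquad p^{r-1}+\sigma\chi(t)\,p^{(r-1)/2}\quad(r\text{ odd}).$$
The sign $\sigma$ depends only on $p$, $r$ and the square class of the discriminant.

**Fact A.4** (Dbouk et al., 2026, Theorem 1.3; used only for Corollary 3.8). For all large $m$, there are $2^{\Omega(m^2)}$ pairwise non-isomorphic connected strongly regular graphs on $n=4^m$ vertices, with equal parameters, that are equivalent under WL of dimension $(\frac14-o(1))\log_2n$.

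## B PROOFS

### B.1 The holonomy algebra

*Proof of Lemma 3.2.* We first prove:

$(*)$ If $t$ of the factors act nontrivially in a projective representation of degree $e$ of their product, then $e\ge tD$.

Each of these factors embeds in $PGL_e(\mathbb C)$. Let $E_i$ be the commutator subgroup of its preimage in $SL_e(\mathbb C)$. This is a finite perfect central extension of $K_i$. For $x\in E_j$ with $j\ne i$, the map $y\mapsto[x,y]$ is a homomorphism from $E_i$ to the scalars, and hence is trivial. So the $E_i$ commute, and their direct product acts linearly on $\mathbb C^e$.

Every irreducible constituent is a tensor product of irreducible representations of the $E_i$. By Schur's lemma and perfectness, a nontrivial irreducible representation of $E_i$ gives a nontrivial projective representation of $K_i$, so it has degree at least $D$. A constituent on which $r$ factors act nontrivially therefore has degree at least $D^r\ge rD$. Summing over constituents proves $(*)$.

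The algebra $\mathcal A_o$ is closed under adjoints, so $\mathcal A_o\cong\bigoplus_jM_{e_j}(\mathbb C)$ with $\sum_je_j\le d$. The group $K_1\times\dots\times K_m$ permutes the blocks. Consider an orbit of $s$ blocks, each of size $e$. Let $a$ be the number of factors that move a block of this orbit. Let $b$ be the number that preserve each of its blocks but act nontrivially on one.

Applying $(*)$ to the permutation representation gives $s\ge aD$. Each of the $b$ factors is normal in the product, so it acts nontrivially on every block of the orbit. Since $\mathrm{Aut}\,M_e(\mathbb C)=PGL_e(\mathbb C)$, applying $(*)$ to one block gives $e\ge bD$. Hence $se\ge(a+b)D$. This is immediate if $a=0$ or $b=0$, and otherwise it follows from $se\ge s+e$. Every factor is counted for some orbit, so summing over orbits gives $d\ge mD$. □

### B.2 Trivial connections

*Proof of Lemma 3.3.* By gauge invariance we may take $R\equiv I_d$. An edge then raises $\operatorname{rank}\delta$ by $d$ if it merges two components, and by $0$ otherwise. Also $L_R=L_G\otimes I_d$, and likewise on every subgraph. So the descriptor is obtained from SpectRe by repeating every tuple and every eigenvalue $d$ times. It suffices to treat $d=1$.

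Matrices whose entries are functions of the stable pair colors are closed under multiplication, with the same multiplication rule in both graphs. They include the adjacency matrix and the Laplacian of each level $G^s$. Hence the pair colors determine the connectivity relation of $G^s$ and all powers of its Laplacian. Consequently, at each level, the color of a vertex determines the multiset of vertex colors, the number of edges and the spectrum of its component.

Let $Y$ be a component of $G^s$. The color of any vertex of $Y$ also determines how many components of $G^{s-1}$ inside $Y$ have each such description: count their vertices and divide by their size.

This information determines the tuples recorded in $Y$ at level $s$. In degree 0, we take the preferred pair $(\alpha,\gamma)$ of each smaller component and remove the overall survivor. In degree 1, the number of tuples is the increase in cycle rank. The tuples of classes that never die are determined in the same way at the last level. Summing over vertices, with weight $1/|Y|$ for a vertex of $Y$, expresses the descriptor as a function of the multiset of vertex colors. That multiset is the same in both graphs. □

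### B.3 The sparse construction

*Proof of Theorem 3.4.*

**The base graph.** We use the triplet graph (see Biggs, 1998). Let $p\equiv13\pmod{20}$ be prime, and let $K=PSL_2(p)$ act on the projective line over $\mathbb F_p$. Since $-1$ is a square, $K$ contains $z\mapsto-z$, $z\mapsto1-z$ and $z\mapsto1/z$. The last two generate the stabilizer of the triple $v_0=\{0,1,\infty\}$, which acts on it as the full symmetric group.

The vertices of $B$ are the triples in the $K$-orbit of $v_0$. A neighbor of a triple is obtained by replacing one point with its image under the projective involution that fixes the other two. This involution is conjugate to $z\mapsto-z$ in $PGL_2(p)$, so it lies in $K$. Thus $B$ is cubic, $K$ acts transitively on its vertices, and each vertex stabilizer induces all six permutations of the three neighbors. The number of vertices is $N=p(p^2-1)/12$, which is not divisible by $5$.

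The map $g\mapsto gv_0$ from $SL_2(p)$ to $V(B)$ is 12-to-1. The transformations $z+1$ and $z/(z+1)$ send $v_0$ to its neighbors $\{1,2,\infty\}$ and $\{0,\frac12,1\}$. So the map sends edges of the right Cayley graph in Fact A.2 to edges of $B$, with at most 48 preimages each. It follows that at least $h|Y|$ edges of $B$ leave each set $Y$ with $|Y|\le N/2$, where $h=h_0/4$.

In particular, $B$ is connected. Being vertex-transitive, it has no cut vertex. If every component of $B-W$ has at most $N/2$ vertices, then $h(N-|W|)\le3|W|$. So, with $\eta=h/(3+h)$,
$$|W|<\eta N\ \Longrightarrow\ B-W\text{ has a component with more than }N/2\text{ vertices.}\tag{2}$$
We call this the *large component*. Choose the least prime $p\equiv 13\pmod{20}$ with $\eta N>2(k+1)$. Then $N=\Theta(k)$ and $p=\Theta(k^{1/3})$.

**The gadgets.** A *flow* is an antisymmetric function $y$ from the oriented edges of $B$ to $\mathbb F_5$. Its divergence is $\operatorname{div}y(v)=\sum_{u\sim v}y(v,u)$. For $\varepsilon\in\{0,1\}$, the graph $X_\varepsilon$ has two kinds of nodes:

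- *edge nodes* $(e,a)$, where $e\in E(B)$ and $a$ is an antisymmetric $\mathbb F_5$-valued function on the two orientations of $e$;
- *vertex nodes* $(v,s)$, where $v\in V(B)$ and $s$ is an $\mathbb F_5$-valued function, with sum $\varepsilon$, on the three oriented edges leaving $v$.

Join $(v,s)$ to $(e,a)$ when $v\in e$ and $s$ agrees with $a$ on the orientation of $e$ leaving $v$. There are $15N/2$ edge nodes, of degree 10, and $25N$ vertex nodes, of degree 3.

The *shift* by a flow $y$ adds the corresponding values of $y$ to $a$ or $s$. It preserves the agreement condition. The group $K$ and the shifts by divergence-free flows therefore act on $X_\varepsilon$ by automorphisms that preserve both kinds of nodes.

**The graphs.** Take $C$ large enough that $Ck\ge33N$. Let $m\ge1$ be the largest power of two with $33Nm\le n$. Start with a complete binary tree with root $o$ and leaves $z_1,\dots,z_m$, which we call *hubs*. For each $i$, add a copy of $X_\varepsilon$ and join all its edge nodes to $z_i$. This uses $65Nm/2+2m-1\le n$ vertices. Attach a path at $o$ to reach exactly $n$, and call the result $G_\varepsilon$.

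Property 1 follows from the counts above. Since $m>n/(66N)$, for a suitable absolute constant $c$ we have
$$m(p-1)/2>cn/k^{2/3}.\tag{3}$$

**Natural connections are trivial.** Let $R$ be a natural connection on $G_\varepsilon$ of dimension $d<m(p-1)/2$. Fix a vertex node $w=(v,s)$ of $X_\varepsilon$.

Let $s^*$ be the constant function $\varepsilon/3\in\mathbb F_5$. The stabilizer of $v$ in $K$ fixes $(v,s^*)$ and induces all permutations of its three neighbors. Since $B-v$ is connected, any two edges at $v$ lie on a cycle. Hence some divergence-free flow restricts to $s-s^*$ at $v$. Conjugating $K$ by this shift gives a group $K^w\cong K$ of automorphisms of $X_\varepsilon$ in which the stabilizer of $w$ induces all permutations of the neighbors of $w$.

Let $K_i$ act as $K^w$ on copy $i$ and fix every other vertex of $G_\varepsilon$. Then $K_1\times\dots\times K_m$ fixes $o$. The automorphisms of the binary tree are transitive on the hubs and extend to $G_\varepsilon$, so the $K_i$ are conjugate in $\mathrm{Aut}(G_\varepsilon)_o$. If one of them acted nontrivially on $\mathcal A_o$, all would. Lemma 3.2 and Fact A.1 would then give $d\ge m(p-1)/2$. So each $K_i$ acts trivially on $\mathcal A_o$. Since $K_i$ fixes the path from $o$ to $z_i$, it also preserves the holonomy of every closed walk at $z_i$.

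In copy $i$, let $u_1,u_2,u_3$ be the neighbors of $w$, and let $T_j$ be the transport along $z_i\to u_j\to w$. Some element of $K_i$ fixes $w$ and $u_3$ and exchanges $u_1$ with $u_2$. It maps the closed walk $z_i,u_1,w,u_3,z_i$ to $z_i,u_2,w,u_3,z_i$. Therefore $T_3^{-1}T_1=T_3^{-1}T_2$, and so $T_1=T_2$. In the same way, $T_2=T_3$.

This holds for all $w$ and $i$. So the transport $F_x$ along a shortest path from $o$ to a vertex $x$ does not depend on the path. Every edge lies on a shortest path from $o$, whence $R_{x\to x'}=F_{x'}F_x^{-1}$ on every edge. Thus $R$ is trivial, and (3) gives property 3.

**WL equivalence.** This is the standard strategy of moving a defect away from the pebbles. A node over a vertex of $B$ *touches* that vertex, and a node over an edge touches its two endpoints. Let $W_i$ be the set of vertices touched by pebbles in copy $i$. Since $|W_i|\le2(k+1)$, statement (2) applies.

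Duplicator maps the tree and the attached path identically. For each $i$, she maintains a vertex $r_i$ in the large component of $B-W_i$ and a flow $y_i$ with divergence $1$ at every vertex other than $r_i$. Every pebbled node in copy $i$ of $G_0$ is matched with its shift by $y_i$ in copy $i$ of $G_1$. Such a position is a partial isomorphism. Initially, $y_i$ sends one unit from every vertex to an arbitrary $r_i$. Lifting a pebble preserves these conditions.

She defines her bijection separately on the nodes over each vertex or edge $\xi$ in copy $i$. Let $W'$ consist of $W_i$ and the vertices of $\xi$, and choose $r'$ in the large component of $B-W'$. This component lies inside the large component of $B-W_i$, so $B-W_i$ contains a path from $r_i$ to $r'$. Adding a multiple of the unit flow along this path turns $y_i$ into a flow $y'$ with divergence $1$ away from $r'$. The two flows agree on every edge that meets $W_i$.

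Since $r'\notin W'$, the shift by $y'$ is a bijection from the nodes over $\xi$ in $X_0$ to those in $X_1$. Duplicator uses it. If Spoiler pebbles one of these nodes, she replaces $(r_i,y_i)$ by $(r',y')$. This maintains the conditions, so she wins.

**Non-isomorphism.** We count homomorphisms as in Roberson (2022). Let $B'$ be $B$ with every edge subdivided once. Forgetting $a$ and $s$ gives a homomorphism $X_\varepsilon\to B'$. For a homomorphism $\varphi:B'\to B'$, the lifts of $\varphi$ to $X_1$ are the solutions of a linear system over $\mathbb F_5$. Its lifts to $X_0$ are the solutions of the associated homogeneous system. So $\varphi$ has at least as many lifts to $X_0$ as to $X_1$.

The identity lifts to $X_0$, using the zero flow. A lift to $X_1$ would be a flow with divergence $1$ everywhere. This is impossible, because divergences sum to zero and $5\nmid N$. Hence $\hom(B',X_0)>\hom(B',X_1)$.

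The hubs are the only vertices of $G_\varepsilon$ with degree greater than 11. Deleting them leaves $m$ copies of $X_\varepsilon$ and a forest that does not depend on $\varepsilon$. Since $B'$ is connected, the two remaining graphs receive different numbers of homomorphisms from $B'$. Thus $G_0\not\cong G_1$.

The final assertion of the theorem follows from Lemma 3.3. □

### B.4 The arc-transitive construction

*Proof of Theorem 3.5.* Put $p=11$, and let $b\in\{2,4\}$. Note that $b\ne0,\pm1$.

**Unit vectors in affine subspaces.** We will repeatedly use the following estimate.

$(\dagger)$ A nonempty affine subspace $z_0+U$ of codimension at most 4 contains more than $p^4$ unit vectors.

Indeed, let $\psi$ be a nontrivial additive character of $\mathbb F_p$. Expanding the square gives
$$\Big|\sum_{z\in z_0+U}\psi(\langle z,z\rangle)\Big|^2\le|U|\,|U\cap U^\perp|\le p^{2m}.$$
So the number of unit vectors is at least $p^{2m-5}-p^m>p^4$.

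In particular, any set of at most four linearly independent vertices on one side has a common neighbor. Hence $S_b$ is connected. It is arc-transitive by Witt's theorem and the exchange of the two sides.

**WL equivalence.** Write each $a\in\mathbb F_{11}$ as $(\zeta_a+\zeta_a^{-1})/2$. Here $\zeta_a\in\mathbb F_{121}^*$ is unique up to inversion, and it ranges over the elements whose order divides 10 or 12. Define the Chebyshev map
$$\tau(a)=(\zeta_a^7+\zeta_a^{-7})/2.$$
Taking seventh powers is an automorphism of $\mathbb F_{121}^*$, so $\tau$ permutes $\mathbb F_{11}$. It satisfies $\tau(-a)=-\tau(a)$ and $\tau(1)=1$. Taking $\zeta_2=8$ gives $\tau(2)=4$.

The map $\tau$ preserves $\chi(1-a^2)$, because $a^2-1$ is a nonzero square exactly when $\zeta_a\in\mathbb F_{11}\setminus\{\pm1\}$. It also preserves the vanishing of
$$\Delta(a,a',l)=1-a^2-a'^2-l^2+2aa'l,$$
because $\Delta=0$ exactly when $\zeta_l\in\{\zeta_a^{\pm1}\zeta_{a'}^{\pm1}\}$.

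Label a pair $(x,y)\in S^2$ by $\mathsf{eq}$ if $y=x$, by $\mathsf{op}$ if $y=-x$, and by $\langle x,y\rangle$ otherwise. Let $\tau$ fix $\mathsf{eq}$ and $\mathsf{op}$, and let negation exchange them. For a pair with label $l$, let $M$ be the number of unit vectors $z$ with $\langle x,z\rangle=a$ and $\langle y,z\rangle=a'$. There are three cases.

1. *The label lies in $\mathbb F_{11}\setminus\{\pm1\}$.* The projection of $z$ onto $\mathrm{span}(x,y)$ is prescribed. So $M$ counts the vectors of norm $\Delta(a,a',l)/(1-l^2)$ in the orthogonal complement, which has dimension $2m-2$ and discriminant $1-l^2$ up to squares.
2. *The label is $\pm1$.* Write $y=lx+w$, where $w\in x^\perp$ is nonzero and isotropic. Complete $w$ to a hyperbolic pair $w,w^*$ in $x^\perp$, with orthogonal complement $U$ there. Then $U$ has dimension $2m-3$ and a fixed discriminant class. We have $z=ax+\lambda w+\mu w^*+u$, with $\mu=a'-la$ and $2\lambda\mu+\langle u,u\rangle=1-a^2$. If $\mu\ne0$, then $M=p^{2m-3}$. Otherwise $M$ is $p$ times the number of vectors of norm $1-a^2$ in $U$.
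3. *We have $y=\pm x$.* Then $M=0$ unless $a'=\pm a$ with the same sign. In that case $M$ counts the vectors of norm $1-a^2$ in $x^\perp$.

By Fact A.3, $M$ depends only on $(a,a',l)$ and is unchanged when $\tau$ is applied to all three. The vectors $z=x,-x,y,-y$ give the label pairs $(\mathsf{eq},l)$, $(\mathsf{op},-l)$, $(l,\mathsf{eq})$ and $(-l,\mathsf{op})$, and this list commutes with $\tau$. After separating these vectors, we find that the number of $z$ with prescribed *labels* on $(x,z)$ and $(z,y)$ also depends only on the three labels and is $\tau$-invariant.

Now compare a pair of vertices of $S_2$ with label $l$ and a pair of vertices of $S_4$, on the same respective sides, with label $\tau(l)$. They have the same initial 2-WL color because $\tau(2)=4$. By the preceding paragraph and induction, they have the same color in every round. The case $x=y$ shows that the two kinds of pairs are equally numerous. Hence the graphs are 2-WL-equivalent.

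**Non-isomorphism.** Take $a=a'=b$ above, and note that $\Delta(b,b,l)=(1-l)(1+l-2b^2)$. For two distinct vertices on one side, Fact A.3 gives the following values of $|M-p^{2m-3}|$.

| Label | $2b^2-1$ | $1$ | $-1$ | $\mathsf{op}$ | any other |
|---|---|---|---|---|---|
| Value | $(p-1)p^{m-2}$ | $p^{m-1}$ | $0$ | $p^{2m-3}$ | $p^{m-2}$ |

Call a pair on one side *tangent* if its label is $2b^2-1$. By the table, an isomorphism $S_2\to S_4$ would preserve tangency.

In $S_4$, tangent vertices have inner product $9$. Four pairwise tangent vertices have Gram determinant $(1-9)^3(1+27)\ne0$. They are therefore independent and have a common neighbor.

In $S_2$, tangent vertices have inner product $7$. By $(\dagger)$, we can choose pairwise tangent $x_1,x_2,x_3$. The vector $x_4=-x_1-x_2-x_3$ has norm $45=1$ and has inner product $-15=7$ with each of them. A common neighbor $y$ of all four would give $0=\langle\sum_i x_i,y\rangle=8$, which is false. Hence $S_2\not\cong S_4$.

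**Four-cycles have trivial holonomy.** Let $R$ be natural of dimension $d\le n/3000$. Since $n\le2(p^{2m-1}+p^{m-1})$ and $2p^3=2662$, we have $d<p^{2m-4}-1$. For each vertex $x$, apply Lemma 3.2 to the single factor $\Omega(x^\perp)\cong\Omega_{2m-1}(p)$. By Fact A.1, this group preserves the holonomy of every closed walk at $x$.

Consider a four-cycle $x,y,x',y'$. Since $b\ne0$, each of the pairs $x,x'$ and $y,y'$ is independent. We may assume that neither $y$ nor $y'$ lies in $\Pi=\mathrm{span}(x,x')$. To see this, suppose that $y\in\Pi$. Then $\Pi=\mathrm{span}(x,y)$ is nondegenerate, so $y$ is the only common neighbor of $x,x'$ in $\Pi$. Thus $y'\notin\Pi$, and $\mathrm{span}(y,y')\cap\Pi=\mathrm{span}(y)$ contains neither $x$ nor $x'$. We can then exchange the roles of the two sides.

The equations
$$\langle z,x\rangle=\langle z,x'\rangle=b,\qquad\langle z,y-y'\rangle=0$$
are consistent, since $(y+y')/2$ solves them. By $(\dagger)$, they have a unit solution $z\notin\mathrm{span}(x,x',y,y')$. The tuples $(x,x',z,y)$ and $(x,x',z,y')$ are each independent and have the same Gram matrix. By Witt's theorem, an isometry maps the first to the second.

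This isometry can be chosen in $\Omega(x^\perp)$. The orthogonal complement of the first tuple contains a nondegenerate subspace of dimension at least $2m-8\ge2$. It therefore contains vectors of nonzero square norm and of nonsquare norm. Reflections in these vectors fix the tuple and allow us to correct both the determinant and the spinor norm.

So the walks $x,z,x',y,x$ and $x,z,x',y',x$ have equal holonomy. Cancelling their first two steps shows that the four-cycle has holonomy $I$.

**All holonomies are trivial.** We may now replace an interior vertex of a walk by any common neighbor of its predecessor and successor, without changing the transport. Take a closed walk $x_0,y_0,x_1,y_1,x_2,\dots$ of length at least six. Using $(\dagger)$, replace $x_1$ and then $x_2$ so that $x_0,x_1,x_2$ are independent. They have a common neighbor $z$. Replace both $y_0$ and $y_1$ by $z$, and cancel the backtrack $z,x_1,z$. This shortens the walk and preserves its holonomy. By induction, every holonomy is $I$. □

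### B.5 The matching upper bound

*Proof of Theorem 3.6.* The lower bound is Theorem 3.4.

For the upper bound, let $G\in\mathcal G_n$, use the stalk $\mathbb R^{V}$, and set
$$R^\theta_{u\to v}=\exp\big(\theta(e_ve_u^\top-e_ue_v^\top)\big).$$
If $\theta$ depends only on the isomorphism class of $G$, this assignment is natural, with every $Q_v$ equal to the permutation matrix of $\pi$.

At $\theta=0$, the kernel of the sheaf Laplacian has dimension $n$. At $\theta=\pi/2$, each transport exchanges $e_u$ and $e_v$ up to sign and fixes the other basis vectors. The holonomy of a cycle $v_1,\dots,v_g$ then sends $e_{v_2}$ to $\pm e_{v_g}$, so it is not the identity. A global section is determined by its value at $v_1$, and that value must be fixed by the holonomy. The kernel therefore has dimension less than $n$.

Thus the ordered spectrum is a continuous nonconstant function of $\theta$, and it takes infinitely many values. We can choose angles for the finitely many classes in $\mathcal G_n$, one class at a time, so that their spectra are distinct. All the matrices have size $n^2$, so their nonzero spectra are distinct too. Under a constant filtration, the descriptor records this nonzero spectrum. Hence $D_k(n)\le n$.

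For the last assertion, fix one representative of each class and one edge on a cycle of that representative. Put the planar rotation by $\theta$ on one orientation of this edge, its inverse on the other, and $I_2$ on all other edges. Assigning this representative and connection to every graph in the class is compatible with isomorphisms. The kernel has dimension $2$ at $\theta=0$ and dimension $0$ at $\theta=\pi$, so the angles can be chosen as before. □

### B.6 The spectral connection

*Proof of Proposition 3.7.* Call a function of at most four vertices *determined* if it depends only on their stable 4-WL color, by the same rule in both graphs. Determined functions are closed under pointwise operations and under permuting or identifying arguments. The refinement rule gives one more closure property. If each factor of a product is determined and uses at most four of the variables $x_1,\dots,x_4,w$, then the sum of the product over $w$ is a determined function of $x_1,\dots,x_4$.

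The entries of all powers of $L_G$ are determined. Hence the graphs have the same Laplacian spectrum, and the entries of corresponding eigenprojectors are determined. The non-collinearity test uses only such entries. So both graphs select the same eigenvalues, the dimensions agree, and $P(i,j)=\langle p_i,p_j\rangle$ is determined.

Since $B_{w\to v}^3=-B_{w\to v}$, we have
$$R_{w\to v}=I+B_{w\to v}+B_{w\to v}^2=I+\sum_{a,a'\in\{v,w\}}\kappa_{aa'}(w,v)\,p_ap_{a'}^\top.$$
The four coefficients are functions of $P(v,v)$, $P(w,w)$ and $P(v,w)$.

Write $(L_R^t)_{vu}$ for a $d\times d$ block of $L_R^t$, and set $M_t(v,i,u,j)=p_i^\top(L_R^t)_{vu}\,p_j$. Then $M_0(v,i,u,j)=\mathbf 1[v=u]P(i,j)$, and
$$\begin{aligned}M_{t+1}(v,i,u,j)={}&\deg(v)M_t(v,i,u,j)-\sum_{w\sim v}M_t(w,i,u,j)\\&-\sum_{w\sim v}\ \sum_{a,a'\in\{v,w\}}\kappa_{aa'}(w,v)\,P(i,a)\,M_t(w,a',u,j).\end{aligned}$$
Each factor uses at most four of $v,i,u,j,w$. By induction, every $M_t$ is determined. Since $\sum_ip_ip_i^\top=I$,
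$$\operatorname{tr}L_R^t=\sum_{v,i}M_t(v,i,v,i).$$
These traces agree for all $t$, so the spectra agree.

Under a constant filtration on a connected graph, every tuple carries the nonzero spectrum of the whole graph, and $\alpha$ and $\gamma$ are constant. There are $\operatorname{rank}L_R$ finite degree-0 tuples, $d|V|-\operatorname{rank}L_R$ infinite ones, and $d|E|-\operatorname{rank}L_R$ degree-1 tuples. Hence the descriptors agree. □

*Proof of Corollary 3.8.* For large $m$, the graphs of Fact A.4 are connected and 4-WL-equivalent. The spectral connection is defined on them, since the sum of all nonzero eigenspaces gives $p_u$ and $p_v$ the cosine $-1/(n-1)$, which passes the test. On a strongly regular graph, 2-WL gives one color to all vertices and one color to all edges. A 2-WL filtration is therefore constant, with the same values throughout the family. Proposition 3.7 now applies. □
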